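# The Effort of Offsetting Arbitrary Linear Revenue Bias in Logit Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A user facing a revenue-driven logit recommender can distort reported preferences to counter the platform's bias. Alimohammadi, Galgana, and Golrezaei showed that a number of reports linear in $1/\varepsilon$ finds an $\varepsilon$-optimal item in a hidden catalog, provided that no feature carries too much revenue. We remove this condition and obtain the optimal dependence on $\varepsilon$. Suppose revenue is linear in $d$ binary features, and the outside option and reporting ranges are bounded below by constants. Then $\mathrm{poly}(d)/\sqrt\varepsilon$ non-adaptive reports with hard filters suffice for every nonnegative revenue vector. For unit ranges and a fixed outside option $m_0\ge-2.8$, the worst-case effort is $\Theta(d^{3/2}/\sqrt\varepsilon)$ when $\varepsilon$ lies between $e^{-\Omega(d)}$ and a small constant. The lower bound covers all adaptive randomized plans. For almost every fixed outside option and common range, we also determine the exact exponent of $d$ at small fixed precision and bounded optimal match.

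## 1 Introduction

A shopping assistant can query a platform many times on behalf of one user. When the platform ranks products by expected revenue, the assistant can spend these queries compensating for that incentive. Alimohammadi, Galgana, and Golrezaei [1] formalize this task. Their main positive result [1, Theorem 3] is a line search whose length is linear in the total feature revenue and in $1/\varepsilon$. It applies only when every feature contributes little revenue relative to the base revenue and the allowed reporting range. Outside that regime, they give instances that require exponentially many reports.

This leaves a basic question: *does large revenue bias really make search hard, and how many reports does the best plan need?* We study it in the model of [1], with the same interface and the same information.

We give three answers. First, when the outside option and reporting ranges are bounded below, polynomial effort suffices for every linear revenue function. The user handles a few expensive features with hard filters and the remaining features with soft reports. Second, the optimal dependence on precision is $\varepsilon^{-1/2}$, for small $\varepsilon$ that is not exponentially small in $d$. Adaptivity, randomization, and arbitrary filters cannot improve it. Third, apart from ties, the degree of the polynomial at small fixed precision and bounded optimal match is set by a discrete monopoly pricing problem. Our upper bounds also allow item-specific revenue errors, at an additive cost and without a gap assumption on the catalog.

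## 2 Model

**User and platform.** Items are vectors in $\{0,1\}^d$, which we identify with sets of features. The user has preferences $\mathbf s\in\mathcal S=\prod_i[-S_i,S_i]$, and item $\mathbf x$ has match $m(\mathbf x)=\langle\mathbf s,\mathbf x\rangle$. For an outside option $m_0$, put

$$f(m)=\frac{e^m}{e^{m_0}+e^m},\qquad \ell(m)=\log f(m),\qquad u(m)=\log(e^{m_0}+e^m).$$

The platform holds a hidden nonempty catalog $\mathcal X$. It earns $R(\mathbf x)=R_0(\mathbf x)+\delta_{\mathbf x}>0$ per sale, where $R_0(\mathbf x)=p_0+\langle\mathbf p,\mathbf x\rangle$, $p_0>0$, and $\mathbf p\ge0$. We call $p_i$ the price of feature $i$. The user knows $(\mathbf s,p_0,\mathbf p,\mathcal S,m_0)$.

**Reports and effort.** A report has disjoint sets $\mathcal F_0$ and $\mathcal F_1$ of forbidden and required features, and a soft vector $\mathbf w\in\mathcal S$. Among catalog items that pass the filters, the platform returns a maximizer of $R(\mathbf x)f(\langle\mathbf w,\mathbf x\rangle)$, with uniform tie-breaking. If no item passes, it ignores the filters.

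Let $\mathbf x^*$ maximize match over $\mathcal X$, and let $m^*=m(\mathbf x^*)$. The loss of a plan is $u(m^*)$ minus the highest utility $u(m(\mathbf y))$ of a recommended item $\mathbf y$. Since $u'=f\le1$, loss is at most the gap in match. The *effort* of a class of instances is the least $T\ge1$ for which some plan with $T$ reports has expected loss at most $\varepsilon$ on every instance in the class.

**Parameters.** The user is given a bound $H\ge1$ with $m^*\le\max\{m_0,0\}+H$. The choice $H=\max\{1,\|\mathbf s\|_1\}$ is always valid. Define

$$\lambda=\frac{\|\mathbf p\|_1}{p_0},\quad \Lambda=\min\{d,\log(1+\lambda)\},\quad \rho=\max_i\frac{p_i}{p_0S_i},\quad \kappa=\max_{\mathbf x,\mathbf y\in\mathcal X}\log\frac{R(\mathbf x)/R_0(\mathbf x)}{R(\mathbf y)/R_0(\mathbf y)}.$$

Exact linear revenue has $\kappa=0$. Our plans do not need to know $\kappa$. Finally, for $\mu\in\mathbb R$ and $S>0$, let $K(\mu,S)$ be the largest maximizer over positive integers $j$ of

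$$\varphi(j)=\frac{j}{1+e^{\mu+jS}}.\tag{1}$$

For example, $K(\mu,1)=1$ when $\mu\ge-0.66$, and $K(\mu,1)\le2$ when $\mu\ge-2.8$.

## 3 Offsetting revenue bias

### 3.1 Hard filters remove the condition on revenue

**Theorem 1.** *Fix $\mu\in\mathbb R$ and $S>0$, and let $K=K(\mu,S)$. Suppose $m_0\ge\mu$ and $S_i\ge S$ for all $i$. For every $\mathbf s,p_0,\mathbf p$ and every $\varepsilon\in(0,1]$, Algorithm 1 submits*

$$T=O\Big((\Lambda+d^{K-1})\sqrt{H/\varepsilon}\Big)$$

*non-adaptive reports and finds an item with match at least $m^*-\varepsilon-O(\kappa H)$. The implied constants depend only on $\mu$ and $S$.*

---

**Algorithm 1: Filtered expressive reporting**

**Input:** $\mathbf s,p_0,\mathbf p,\mu,S,H,\varepsilon$, and the constant $\gamma=\gamma(\mu,S)$ of Appendix B.

1. Set $S'=(1-\gamma)S$, $\;g=1/(1+e^{\gamma-\mu})$, $\;\alpha=\gamma/(H+|\mu|)$, and $\eta=g\sqrt{\alpha\varepsilon}/3$.
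2. Let $Q_k$ be $p_0$ plus the sum of the $k$ smallest prices. Define
$$I_\emptyset=\bigcup_{k=0}^d\Big[\frac1{eQ_k},\frac2{gQ_k}\Big],\qquad I_A=\Big\{c:\ c\min_{i\in A}p_i>S',\ \ c\sum_{i\in A}p_i\le\frac1g\Big\}\quad(A\ne\emptyset).$$
3. For every $A\subseteq[d]$ with $|A|\le K-1$, every $c\in I_A\cap e^{\eta\mathbb Z}$, and every $\beta\in[0,1/g]\cap\gamma S\mathbb Z$:
   - Call feature $i$ *expensive* if $cp_i>S'$, and *cheap* otherwise.
   - Let $J$ be the set of expensive $i\notin A$ with $\beta-\gamma S<cp_i-S'\le\beta$.
   - Require $A$, and forbid all expensive features outside $A\cup J$.
   - Submit $\mathbf w=\alpha\mathbf s+\mathbf b$, where $b_i=-cp_i$ on cheap features, $b_i=-S'$ on $A$, $b_i=\beta-cp_i$ on $J$, and $b_i=0$ on forbidden features.
4. Return the recommended item with the highest match.

---

Under the soft vector $-c\mathbf p$, the platform behaves like a monopolist who picks a revenue level under logit demand. The user tunes $c$ until the preferred level is that of $\mathbf x^*$. At this value of $c$, the item $\mathbf x^*$ has at most $K$ expensive features, whatever the prices are. The algorithm guesses up to $K-1$ of them exactly. For the last one it guesses only a narrow price band $J$, which saves a factor of $d$.

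When revenue bias is small, filters are unnecessary and the constants are absolute.

**Proposition 2.** *Suppose the user knows $\alpha,g\in(0,1]$ with $g\le\ell'(\alpha m^*)$ and $\alpha+\rho/g\le1$. Then a two-round plan without hard filters finds an item with match at least $m^*-\varepsilon-\kappa/(\alpha g)$ using*

$$T\le2+\frac{6\log(1+\lambda)}{g\sqrt{\alpha\varepsilon}}$$

*reports.*

The hypothesis $\bar\ell'>\rho$ of [1, Theorem 3] gives such a pair, namely $g=\bar\ell'$ and $\alpha=1-\rho/\bar\ell'$. The bound stated there is $O(1+\lambda/(g\alpha\varepsilon))$. At the cost of one preliminary round, Proposition 2 replaces $\lambda$ by $\log(1+\lambda)$ and $\alpha\varepsilon$ by its square root. The gap condition in [1] implies that every item within $\varepsilon+\kappa/(\alpha g)$ of the optimal match is $\varepsilon$-optimal, so its conclusion for inexact revenue also follows.

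### 3.2 When this effort is necessary

In this subsection, $m_0$ and $S$ are fixed, $S_i=S$ for all $i$, and $K=K(m_0,S)$. Constants may depend on $m_0$ and $S$. Plans may be adaptive and randomized, and may use any filters and soft vectors.

**Theorem 3.** *There are $\varepsilon_0\in(0,1/e]$ and $C>0$ with the following property. Let $\lambda>0$, $H\ge1$, $0<\varepsilon\le\varepsilon_0$, and $d\ge C(H+\log(1/\varepsilon))$. There is a random-catalog instance with exact linear revenue, $\|\mathbf p\|_1/p_0=\lambda$, and $m^*\le H$, on which every plan with expected loss at most $\varepsilon$ needs $\Omega(\Lambda\sqrt{H/\varepsilon})$ reports.*

Since $\rho\le\lambda/S$, the choice $H=1$ and $\lambda=S\ell'(1)/2$ satisfies the hypothesis of [1, Theorem 3]. The rate $\varepsilon^{-1/2}$ is therefore optimal in that regime too.

**Theorem 4.** *Suppose $K\ge2$ is the unique maximizer of (1) at $\mu=m_0$, and let $d\ge K$. There is a random-catalog instance with exact linear revenue and $m^*\le0$ on which every plan with expected loss at most $Sf(-KS)/2$ needs at least $\frac14\binom d{K-1}$ reports.*

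Polynomial effort also cannot, in general, improve the error term $\kappa H$.

**Proposition 5.** *For each fixed $a\ge1$ there is $C_a$ such that the following holds for large $d$. If $0<\kappa\le1$ and $C_a/\kappa\le H\le\sqrt d$, there is a random-catalog instance with error level $\kappa$ and $m^*\le H$ on which every plan with $d^a$ reports has expected loss $\Omega_a(\kappa H)$.*

Combining the bounds gives the optimal effort in three settings.

**Corollary 6.** *Assume exact linear revenue.*

*(a) If $K=1$, the effort for given $(d,\lambda,H)$ is $\Theta(1+\Lambda\sqrt{H/\varepsilon})$ throughout the parameter range of Theorem 3.*

*(b) If $K\le2$ and $e^{-d/(2C)}\le\varepsilon\le\varepsilon_0$, the effort over all preferences, prices, and catalogs is $\Theta(d^{3/2}/\sqrt\varepsilon)$.*

*(c) If (1) has a unique maximizer at $\mu=m_0$, then for fixed $H$ and fixed sufficiently small $\varepsilon$, the effort over all prices is $\Theta(d^{\max\{1,K-1\}})$.*

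## 4 What determines the user's effort?

**Prices and the outside option.** Prices enter Theorem 1 only through $\Lambda\le d$. The degree of the polynomial is governed by $K$. This is the number of equally priced features that the platform would sell, with negligible base revenue, to a user who reports maximal dislike of each one. As $m_0\to-\infty$, we have $K\sim|m_0|/S$. A user with a poor outside option must therefore identify many features before soft reports can influence the platform enough.

**The earlier exponential bounds.** The proof of [1, Theorem 4] gives two constructions with unit ranges and exact linear revenue. One fixes $m_0$ and disallows hard filters. The other allows filters but takes $m_0=-d/2-3\log d$. Theorem 1 shows that, for losses bounded away from zero, no such construction can both fix $m_0$ and allow filters. The first construction shows in turn that Algorithm 1 needs its filters.

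**What remains open.** For $K\ge3$, our upper bound multiplies $d^{K-1}$ by $\sqrt{H/\varepsilon}$, whereas the lower bounds establish these factors separately. We do not determine their joint dependence. Theorem 4 also excludes the parameter values, a set of measure zero, at which (1) has two maximizers.

## Appendix contents

- Appendix A: Related work.
- Appendix B: Constants and notation.
- Appendix C: Formal statements and proofs.

## A Related work

**Strategic users and biased platforms.** The closest work is [1]. The model, the reports $\alpha\mathbf s-c\mathbf p$, and the first-order condition that selects $c$ all come from that paper. Other models consider users who act strategically toward a learning recommender [5], querying under conflicts of interest [3], and the amount of communication in AI-assisted search [4]. Our concern is the number of reports needed against the fixed scoring rule of [1].

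**Approximation and oracle lower bounds.** Guessing a few large elements of an optimal solution is the partial enumeration technique of Sahni [9]. The first-order condition is the standard one for logit monopoly pricing [2]. Square-root rates from second-order error terms are familiar in convex approximation [8]. We combine these ideas with a price band that yields the exact exponent of $d$.

Our lower bounds hide one target among fixed decoys, as do [1] and [6, Theorem 7.1]. Lee, Onn, and Weismantel [6] also limit what one query reveals by exchanging coordinates between two candidate targets. Theorem 3 uses a quantitative exchange argument for the nonlinear logit score. Its count along diagonals is in the spirit of Minty's parametrization of monotone sets [7]. The proofs below do not invoke results from these papers.

## B Constants and notation

**The constant $\gamma$.** Write $\sigma(z)=1/(1+e^{-z})$, so that $\ell'(m)=\sigma(m_0-m)$. The function $\log\sigma$ is increasing and 1-Lipschitz. Put $S'=(1-\gamma)S$ and $S''=(1-2\gamma)S$. Choose $\gamma\in(0,1/2)$ such that

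$$(K+1)S''\,\sigma\big(\mu-\gamma+(K+1)S''\big)>1,\tag{2}$$

$$\frac{K+1}{(1-\gamma)K}\cdot\frac{1+e^{\mu-\gamma+KS'}}{1+e^{\mu-\gamma+(K+1)S''}}<1.\tag{3}$$

At $\gamma=0$, inequality (3) reads $\varphi(K+1)<\varphi(K)$, which holds by the definition of $K$. Since $\log\varphi$ is concave on $(0,\infty)$, its derivative at $K+1$ is then negative. That is (2) at $\gamma=0$. By continuity, both inequalities hold for small $\gamma>0$.

**The scale $\alpha$.** The map $z\mapsto z-\alpha\max\{z,0\}$ is increasing. The parameters of Algorithm 1 therefore satisfy

$$m_0-\alpha m^*\ge\mu-\alpha|\mu|-\alpha H=\mu-\gamma,\qquad\text{and so}\qquad \ell'(\alpha m^*)\ge g.\tag{4}$$

**Comparing scores.** We write $r^*=R_0(\mathbf x^*)$. For $r,v>0$,

$$rf(z)\ge v\iff(r-v)e^z\ge ve^{m_0},\tag{5}$$

and the same equivalence holds with both inequalities reversed.

## C Formal statements and proofs

We start with three lemmas. The first converts revenue errors into a lower target match. The second shows that a small error in $c$ costs only a quadratic amount of match. The third is the common reduction for the lower bounds.

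**Lemma 7.** *Let $\alpha>0$ and $0<g\le\ell'(\alpha m^*)$, and put $m'=m^*-\kappa/(\alpha g)$. Suppose $\mathbf x^*$ passes the filters of a report with $\mathbf w=\alpha\mathbf s+\mathbf b$ and $\langle\mathbf b,\mathbf x^*\rangle\le0$. Then the recommended item $\mathbf y$ satisfies*

$$R_0(\mathbf y)f(\langle\mathbf w,\mathbf y\rangle)\ge r^*f(\alpha m'+\langle\mathbf b,\mathbf x^*\rangle).$$

*Proof.* Let $z=\langle\mathbf w,\mathbf x^*\rangle\le\alpha m^*$. Optimality of $\mathbf y$ gives $\log R_0(\mathbf y)+\ell(\langle\mathbf w,\mathbf y\rangle)\ge\log r^*+\ell(z)-\kappa$. Since $\ell'\ge g$ on $(-\infty,z]$, we have $\ell(z)-\kappa\ge\ell(z-\kappa/g)$. $\square$

**Lemma 8.** *Let $r,r',c>0$ and $r'f(z')\ge rf(z)$. If $E=cr\ell'(z)$ lies in $[e^{-h},1]$, then*

$$z-z'-c(r'-r)\le h^2/2.$$

*Proof.* Put $v=rf(z)$, so that $r-v=r\ell'(z)>0$. By (5), $(r'-v)e^{z'}\ge(r-v)e^z$. Thus $\xi=(r'-v)/(r-v)$ is positive, $z-z'\le\log\xi$, and $c(r'-r)=E(\xi-1)$. Using $\log(E\xi)\le E\xi-1$, we get

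$$\log\xi-E(\xi-1)\le E-1-\log E\le e^{-h}-1+h\le h^2/2.\qquad\square$$

For the lower bounds, the catalog is $\mathcal D\cup\{\mathbf x\}$. Here $\mathcal D$ is a fixed nonempty set of decoys with fixed revenues, and $\mathbf x\notin\mathcal D$ is a random target. A report *exposes* $\mathbf x$ if $\mathbf x$ passes its filters and no passing decoy has a strictly higher score.

**Lemma 9.** *If every fixed report exposes the target with probability at most $q$, then every plan with $T$ reports sees the target with probability at most $2Tq$. In particular, if every decoy has loss at least $2\varepsilon$, then expected loss at most $\varepsilon$ requires $T\ge1/(4q)$.*

*Proof.* Fix the plan's random choices and a tie-breaking order on $\{0,1\}^d$ for each round. Run the plan on the catalog $\mathcal D$. This produces $T$ reports that do not depend on $\mathbf x$. Add the $T$ reports obtained by removing their filters. With probability at least $1-2Tq$, none of these reports exposes $\mathbf x$.

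On that event, adding $\mathbf x$ to the catalog changes no response. Indeed, if some decoy passes the filters, the set of maximizers is unchanged. If no decoy passes, then $\mathbf x$ does not pass either, since otherwise it would be exposed. The filters are then ignored in both catalogs, and the maximizers again agree. By induction, the two runs coincide. $\square$

### C.1 Proof of Theorem 1

**Proof overview.** We find a grid value of $c$ at which the first-order condition nearly holds at $\mathbf x^*$. We then check that the corresponding report is among those submitted. Lemma 8 handles competitors with at most one feature in the band $J$. The definition of $K$ rules out competitors with more.

*Proof.* **Validity and count.** On $J$ we have $-S'\le b_i<-S''$. Thus $|b_i|\le S'$ for all $i$, and $|w_i|\le\alpha S_i+(1-\gamma)S\le S_i$.

There are $O(1)$ values of $\beta$. For nonempty $A$, the set $I_A$ is either empty or an interval whose endpoints have ratio at most $1/(gS')$. It contains $O(1/\eta)$ grid points. The set $I_\emptyset$ is a union of $d+1$ intervals of logarithmic length $O(1)$. It also lies in one interval of logarithmic length $O(1)+\log(1+\lambda)$. It therefore contains $O((1+\Lambda)/\eta)$ grid points. As $1/\eta=O(\sqrt{H/\varepsilon})$, the bound on $T$ follows.

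**Choosing $c$.** Let $m'$ be as in Lemma 7, and put $\nu=m_0-\alpha m'$ and $h=\sqrt{\alpha\varepsilon}\le1$. By (4), $\nu\ge\mu-\gamma$.

Order the features of $\mathbf x^*$ by decreasing price, and let $j$ be the $K$th one. If there are fewer than $K$, let $j$ be a dummy feature with $p_j=0$. For $c>0$, let $\beta(c)$ be the least nonnegative multiple of $\gamma S$ that is at least $cp_j-S'$. Define

$$B(c)=\sum_{i\in\mathbf x^*\setminus\{j\}}\min\{cp_i,S'\}+cp_j-\beta(c),\qquad E(c)=cr^*\sigma(\nu+B(c)).$$

A cheap feature of $\mathbf x^*$ contributes $cp_i$ to $B(c)$, and an expensive one contributes between $S''$ and $S'$. In particular $B(c)\ge0$, so $gcr^*\le E(c)\le cr^*$. Since $\beta(\cdot)$ is nondecreasing, $B(c')-B(c)\le(c'-c)r^*$ whenever $c'\ge c$.

Let $c$ be the largest point of $e^{\eta\mathbb Z}$ with $E(c)\le1$. Then $cr^*\le1/g$, and

$$0<\log E(ce^\eta)\le\log E(c)+\eta+(e^\eta-1)cr^*\le\log E(c)+3\eta/g.$$

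Because $3\eta/g=h$, this yields

$$e^{-h}\le E(c)\le1,\qquad 1/e\le cr^*\le1/g.\tag{6}$$

**The report is submitted.** If $\mathbf x^*$ had at least $K+1$ expensive features, both $cr^*$ and $B(c)$ would be at least $(K+1)S''$. Then (2) would give $E(c)>1$. So $\mathbf x^*$ has at most $K$ expensive features.

Let $A$ consist of its expensive features other than $j$, and let $\beta=\beta(c)\le cp_j\le1/g$. If $j$ is cheap, then $|A|\le K-1$, $\beta=0$, and $J=\emptyset$. If $j$ is expensive, then $|A|=K-1$ and $\mathbf x^*\cap J=\{j\}$. In both cases, $\mathbf x^*$ passes the filters for $(A,c,\beta)$, and $\langle\mathbf b,\mathbf x^*\rangle=-B(c)$.

If $A\ne\emptyset$, then $c\in I_A$ by (6). If $A=\emptyset$, take the least $k$ with $r^*\le Q_k$. For $k=0$ we have $r^*=Q_0$. For $k\ge1$ we have $r^*>Q_{k-1}$, so $\mathbf x^*$ contains a feature outside the $k-1$ cheapest. That feature has price at least $Q_k-Q_{k-1}$, and hence $2r^*\ge Q_k$. Thus $Q_k/2\le r^*\le Q_k$, and (6) gives $c\in I_\emptyset$.

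Let $\mathbf y$ be the response to this report, and let $n=|\mathbf y\cap J|$. Lemma 7 gives

$$R_0(\mathbf y)f(\langle\mathbf w,\mathbf y\rangle)\ge r^*f(\alpha m'-B(c)).\tag{7}$$

We show that $m(\mathbf y)\ge m'-\varepsilon$. This proves the theorem, since $\kappa/(\alpha g)=O(\kappa H)$.

**Competitors with $n\le1$.** Both $\mathbf y$ and $\mathbf x^*$ contain $A$ and avoid the forbidden features. Therefore

$$\langle\mathbf b,\mathbf x^*-\mathbf y\rangle=c(R_0(\mathbf y)-r^*)+\beta(1-n)\ge c(R_0(\mathbf y)-r^*).$$

Applying Lemma 8 to (7) gives $\alpha(m'-m(\mathbf y))\le h^2/2=\alpha\varepsilon/2$.

**Competitors with $n\ge2$.** Here $j$ is expensive. Suppose, for a contradiction, that $m(\mathbf y)<m'$. Put

$$\pi=cp_j>S',\qquad a_0=c\Big(p_0+\sum_{i\in A}p_i\Big)\ge(K-1)\pi,\qquad N=K-1+n\ge K+1.$$

Let $V(a,v)=a/(1+e^{\nu+v})$. For $a>0$, the function $\omega\mapsto\log V(a+\omega,v+\omega)$ is concave on $[0,\infty)$, with derivative

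$$\frac1{a+\omega}-\sigma(\nu+v+\omega).\tag{8}$$

Let $\omega_y$ and $\omega_*$ be the sums of $cp_i$ over the cheap features of $\mathbf y$ and $\mathbf x^*$, respectively.

Every $i\in J$ has $cp_i\le\pi+\gamma S\le\pi/(1-\gamma)$. With $a_1=(a_0+n\pi)/(1-\gamma)\ge NS''$, it follows that

$$cR_0(\mathbf y)f(\langle\mathbf w,\mathbf y\rangle)\le V(a_1+\omega_y,NS''+\omega_y)\le V(a_1,NS'').$$

The last step holds because (2) makes the derivative (8) negative for all $\omega\ge0$.

For $\mathbf x^*$, we have $cr^*=a_0+\pi+\omega_*$ and $B(c)=v_0+\omega_*$ with $v_0\le KS'$. With $(a,v)=(a_0+\pi,v_0)$, the derivative (8) at $\omega_*$ equals $(1-E(c))/(cr^*)\ge0$. Concavity gives

$$cr^*f(\alpha m'-B(c))\ge V(a_0+\pi,v_0)\ge V(a_0+\pi,KS').$$

Since $(a_0+n\pi)/(a_0+\pi)\le N/K$, the left side of (7) divided by its right side is at most

$$\frac{N}{(1-\gamma)K}\cdot\frac{1+e^{\nu+KS'}}{1+e^{\nu+NS''}}.$$

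By (2), this expression decreases in $N\ge K+1$, so we may set $N=K+1$. Inequality (3) forces $KS'<(K+1)S''$, so the resulting expression decreases in $\nu$. We may therefore set $\nu=\mu-\gamma$. The value is then less than one by (3), which contradicts (7). $\square$

### C.2 Proof of Proposition 2

**Proof overview.** One preliminary report locates the right value of $c$ within a short interval. We cover that interval by a grid on which the first-order condition changes slowly.

*Proof.* All reports have the form $\alpha\mathbf s-c\mathbf p$ with $0\le c\le1/(p_0g)$. They lie in $\mathcal S$ because $\alpha+\rho/g\le1$.

Let $m'$ be as in Lemma 7. Put $L=\log(1+\lambda)$, $P=\langle\mathbf p,\mathbf x^*\rangle$, $h=\sqrt{\alpha\varepsilon}$, and

$$E(c)=cr^*\ell'(\alpha m'-cP).$$

This function is continuous and increasing, and it lies between $gcr^*$ and $cr^*$. Hence $E(c^*)=1$ for some $c^*\le1/(gr^*)$. Moreover, $c^*P\le\lambda/((1+\lambda)g)\le L/g$.

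First submit $c=0$, and let $\mathbf y_0$ be the response. If $m(\mathbf y_0)\ge m'$, the guarantee already holds. Otherwise Lemma 7 gives

$$L\ge\ell(\alpha m')-\ell(\alpha m(\mathbf y_0))\ge g\alpha(m'-m(\mathbf y_0))>0.$$

Thus $|\alpha m'-c^*P-\alpha m(\mathbf y_0)|\le L/g$. The user can compute $c_0=1/(p_0\ell'(\alpha m(\mathbf y_0)))\le1/(p_0g)$. Since $\log\ell'$ is 1-Lipschitz, $|\log(c^*/c_0)|\le L+L/g\le2L/g$. So $c^*$ lies in

$$I=\big[c_0e^{-2L/g},\ \min\{c_0e^{2L/g},1/(p_0g)\}\big].$$

Let $\Psi(c)=\log c+(2/g)\log(1+gc\|\mathbf p\|_1)$, which increases by at most $6L/g$ over $I$. In the second round, submit the grid in $I$ that starts at the left endpoint and has spacing $h$ in $\Psi$. It has at most $1+6L/(gh)$ points. For $0<c\le c^*$,

$$\frac{d\log E}{d\log c}\le1+cP\le1+\min\{c\|\mathbf p\|_1,1/g\}\le\frac{d\Psi}{d\log c}.$$

The last grid point $c\le c^*$ therefore has $E(c)\in[e^{-h},1]$. By Lemmas 7 and 8, its response $\mathbf y$ satisfies $\alpha(m'-m(\mathbf y))\le h^2/2\le\alpha\varepsilon$. $\square$

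### C.3 Proof of Theorem 3

**Proof overview.** A target splits a fixed total match between two blocks of features, and its random price between two further blocks. Exchanging match blocks between targets shows that a report can give only a small average advantage to the targets it exposes. Exchanging price blocks shows that a small advantage exposes only a thin set of prices. Each feature has several interchangeable copies, so a report that requires many features is unlikely to admit the target.

*Proof.* **Construction.** Let $\tau=2\varepsilon/f(0)$, and choose $\varepsilon_0$ so that $\tau\le\min\{S,1\}$. Put $M=\lfloor H/\tau\rfloor=\Theta(H/\varepsilon)$ and $N=\lfloor d/16\rfloor$. We first define *logical* features.

- A *tag* has preference $\tau$ and price zero.
- There are two match blocks $U_1,U_2$ with zero prices. Let $b$ be the largest integer with $2^b\tau\le S$. Each block has one feature of preference $2^i\tau$ for each $0\le i<b$, and $\lceil M/2^b\rceil$ features of preference $2^b\tau$. For each $t\in\{0,\dots,M-1\}$, fix subsets $U_1(t)\subseteq U_1$ and $U_2(t)\subseteq U_2$ of match $t\tau$.
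- There are two price blocks with zero preferences. Each has features of prices $1,2,\dots,2^{N-1}$, so its subsets encode the integers in $[0,2^N)$.

A logical item is a pair $(a,r)$. Its match part $a$ is a subset of $\{\text{tag}\}\cup U_1\cup U_2$, and its price part is $r=(r_1,r_2)$. Its revenue is $R(r)=p_0+r_1+r_2$. Call $a$ *low* if its match is at most $(M-1)\tau$.

The tag has $\lceil d/4\rceil$ copies among the $d$ coordinates, and every other logical feature has two. Copies inherit preference and price. The match blocks have size $O(H+\log(1/\varepsilon))$, so all copies fit when $C$ is large. Unused coordinates have zero preference and price and appear in no item. Set $p_0=4(2^N-1)/\lambda$, so that $\|\mathbf p\|_1/p_0=\lambda$.

A *realization* of a logical item picks one copy of each of its features. The decoys are all realizations of logical items with a low match part.

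To define the target, let

$$\theta=\min\{1,\lambda\},\qquad L=\min\big\{\lfloor N/4\rfloor,\ 1+\lfloor\log_4\max\{1,\lambda\}\rfloor\big\}.$$

Then $L\theta=\Theta(\Lambda)$. Draw a scale $j$ uniformly from $\{N-1,N-3,\dots,N+1-2L\}$. Draw integers $r_1,r_2$ independently and uniformly from $[2^j,2^{j+1})$. Independently draw $t$ uniformly from $\{0,\dots,M-1\}$, and put

$$a_t=\{\text{tag}\}\cup U_1(t)\cup U_2(M-1-t).$$

The target is a uniformly random realization of $(a_t,r)$.

Its match is $M\tau\le H$. All matches are nonnegative, so every decoy has loss at least $f(0)\tau=2\varepsilon$. Also $p_0\le8\cdot2^j4^{L-1}/\lambda\le8\cdot2^j/\theta$. For large $C$, every target at scale $j$ thus satisfies

$$2^{j+1}\le R(r)\le12\cdot2^j/\theta,\qquad 2^j\ge2^{N/2}\ge M.\tag{9}$$

By Lemma 9, it suffices to show that each report exposes the target with probability $O(1/(\Lambda\sqrt M))$.

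**Reduction to logical features.** Fix a report that some target passes, and let $k=|\mathcal F_1|$. Then $\mathcal F_1$ consists of copies of $k$ distinct logical features. Call these features required, and give each the soft weight of its required copy. Call a logical feature forbidden if all its copies are forbidden. Give every other logical feature the largest weight among its permitted copies. Write $w(\cdot)$ for total weight.

A passing logical item has the same score as its best passing realization. Hence, if the target is exposed, its logical item is exposed by this logical report. Given the logical item, the target contains $\mathcal F_1$ with probability at most $2^{-k}$. If the tag is required, this probability is also at most $4/d$.

Let $a_\circ$ be the set of required match features. If $a_\circ$ is not low, a passing target must have $a_t=a_\circ$. This determines $t$ and means that the tag is required. The exposure probability is then at most $4/(dM)\le4/(\Lambda\sqrt M)$.

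From now on, assume that $a_\circ$ is low. We show that the logical target is exposed with probability

$$O\Big(\frac{\sqrt{1+k}}{\Lambda\sqrt M}\Big).\tag{10}$$

Multiplying by $2^{-k}$ will complete the proof.

**Step 1: the total advantage is bounded.** Let $W$ be the largest weight of a passing low match part. Then $W\ge w(a_\circ)\ge-kS$. Let $\mathcal T$ be the set of $t$ for which some target $(a_t,r)$ is exposed, and put $\Delta_t=w(a_t)-W$ for $t\in\mathcal T$.

Comparison with a decoy having the same price part gives $\Delta_t\ge0$. Deleting one unrequired feature from $a_t$ leaves a passing low part, so $\Delta_t\le S$.

Let $\phi(t)=w(U_1(t)\setminus a_\circ)$. If the set $U_1(t)\setminus a_\circ$ is nonempty, deleting it from $a_t$ leaves a passing low part. Hence $\phi(t)\ge0$ in all cases. The set $a_\circ\cup U_1(t)$ is either $a_t$ or a passing low part, so its weight is at most $W+S$. Hence $\phi(t)\le W+(k+1)S$.

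For $t<t'$ in $\mathcal T$, the part $\{\text{tag}\}\cup U_1(t)\cup U_2(M-1-t')$ is low. It passes because filters act coordinatewise. Its weight is $w(a_{t'})-\phi(t')+\phi(t)$, so $\Delta_{t'}\le\phi(t')-\phi(t)$. Sum this over consecutive elements of $\mathcal T$, and use $\Delta_t\le S$ for the smallest element. We obtain

$$\sum_{t\in\mathcal T}\Delta_t\le B:=W+(k+2)S,\qquad B\ge2S.\tag{11}$$

**Step 2: a large total advantage has a cost.** Let $v$ be the highest score $Rf$ of a passing decoy. By (5), every exposed target $(a_t,r)$ and every passing price part $\tilde r$ satisfy

$$(R(\tilde r)-v)e^{W+w(\tilde r)}\le ve^{m_0}\le(R(r)-v)e^{W+\Delta_t+w(r)}.\tag{12}$$

For an exposed target at scale $j$, put $\zeta=1-v/R(r)\in(0,1)$ and $n=\lceil\log_2(1/\zeta)\rceil+1$. Obtain $\tilde r$ from $r$ by deleting all unrequired features of price less than $2^{j-n}$. The deleted price is at most $2^{j-n+1}\le\zeta R(r)/2$, so $R(\tilde r)-v\ge\zeta v/2$. At most $2(n+1)+k$ price features remain. The first inequality of (12) gives

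$$W\le m_0+\log(2/\zeta)+(2n+2+k)S.$$

Since $\zeta^2\log(1/\zeta)$ is bounded on $(0,1)$, there is a constant $C_1$ such that every exposed target satisfies

$$\zeta^2\le C_1(1+k)/B.\tag{13}$$

**Step 3: exchanging price blocks.** Suppose $(a_t,r)$ and $(a_t,r')$ are exposed, with $D_1=r_1'-r_1\ge0$ and $D_2=r_2'-r_2\ge0$. The price parts $(r_1',r_2)$ and $(r_1,r_2')$ both pass, and their weights sum to $w(r)+w(r')$. Put $X=R(r)-v>0$. Multiplying two instances of (12) gives

$$(X+D_1)(X+D_2)\le e^{2\Delta_t}X(X+D_1+D_2).$$

Equivalently,

$$D_1D_2\le(e^{2\Delta_t}-1)(R(r)-v)(R(r')-v).\tag{14}$$

Let $\xi_t=C_1(1+k)(e^{2\Delta_t}-1)/B$. By (11), (13), (14), and $\Delta_t\le S$,

$$D_1D_2\le\xi_tR(r)R(r'),\qquad\sum_{t\in\mathcal T}\xi_t=O(1+k).\tag{15}$$

**Step 4: counting.** Fix $t\in\mathcal T$. Suppose targets with this $t$ are exposed at two scales $j<j'$. Then $L\ge2$, so $\theta=1$. Also $j'\ge j+2$, so $D_1,D_2\ge2^{j'-1}$. By (9) and (14), $4^{j'-1}\le144e^{2S}2^{j+j'}$. Thus $j'-j=O(1)$, and only $O(1)$ scales contain exposed targets with this $t$.

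At scale $j$, the $4^j$ price parts lie on fewer than $2^{j+1}$ diagonals $r_1-r_2=\text{const}$. Two exposed points on one diagonal have $D_1=D_2$. By (9) and (15), each diagonal contains at most $1+12\cdot2^j\sqrt{\xi_t}/\theta$ exposed points. The exposed fraction at this scale is therefore at most $2/M+24\sqrt{\xi_t}/\theta$.

Average over $j$ and $t$, and apply the Cauchy–Schwarz inequality. The logical exposure probability is at most

$$\frac{O(1)}{LM}\sum_{t\in\mathcal T}\Big(\frac1M+\frac{\sqrt{\xi_t}}\theta\Big)=O\Big(\frac{\sqrt{1+k}}{L\theta\sqrt M}\Big).$$

This is (10). $\square$

### C.4 Proof of Theorem 4

**Proof overview.** Under every soft report, the platform prefers adding one more feature to an item with $K-1$ features. The user can prevent this only by forbidding every feature that the target lacks.

*Proof.* Set $s_i=-S$ and $p_i=1$ for all $i$. Since $\varphi(K)>\varphi(K-1)$, we can choose $p_0>0$ with

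$$(p_0+K)f(-KS)>(p_0+K-1)f(-(K-1)S).$$

The decoys are all $K$-subsets of $[d]$, and the target $\mathbf x$ is a uniformly random $(K-1)$-subset. Every decoy has loss at least $Sf(-KS)$.

Suppose $\mathbf x$ passes a report and some $i\notin\mathbf x$ is not forbidden. The reported match $z$ of $\mathbf x$ is at least $-(K-1)S$. The decoy $\mathbf x\cup\{i\}$ passes and has reported match at least $z-S$. By concavity of $\ell$,

$$\ell(z)-\ell(z-S)\le\ell(-(K-1)S)-\ell(-KS)<\log\frac{p_0+K}{p_0+K-1}.$$

So this decoy has a strictly higher score. Exposure therefore requires $\mathcal F_0=[d]\setminus\mathbf x$, which has probability at most $1/\binom d{K-1}$. Lemma 9 completes the proof. $\square$

### C.5 Proof of Proposition 5

**Proof overview.** Unless the report requires many features, deleting a small fraction of the target's features barely changes its purchase probability. A revenue error can outweigh that change.

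*Proof.* Let

$$k=\lceil2a\rceil+2,\qquad G=\sup_{Y\ge0}Y\ell'(Y/2-kS)<\infty,\qquad n=\lfloor H/S\rfloor,\qquad j=\Big\lfloor\frac{\kappa n}{4+4G}\Big\rfloor.$$

For large $C_a$, we have $n\ge2k$, $1\le j\le n/4$, and $j=\Omega_a(\kappa H)$. Set $s_i=S$ for all $i$, $\mathbf p=0$, and $p_0=1$. The target is a uniformly random $n$-subset of $[d]$ with revenue $1$. The decoys are all $(n-j)$-subsets, each with revenue $e^\kappa$. Every decoy has loss at least $f(0)jS$.

Consider a report with $|\mathcal F_1|\le k$ and a passing target with reported match $z$. Put $Y=\max\{z+kS,0\}$. The target has at least $n/2$ unrequired features, of total weight at most $Y$. The $j$ lightest of them have total weight at most $2jY/n\le Y/2$. Deleting them gives a passing decoy and lowers $\ell$ by at most

$$(2j/n)\,Y\ell'(Y/2-kS)\le2jG/n<\kappa.$$

Such a report exposes no target.

If $|\mathcal F_1|>k$, the target passes with probability at most $(n/d)^k=O_a(d^{-a-1})$. By Lemma 9, a plan with $d^a$ reports sees the target with probability $O_a(1/d)$. Its expected loss is therefore $\Omega_a(\kappa H)$. $\square$

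### C.6 Proof of Corollary 6

*Proof.* Take $\mu=m_0$, and let $\alpha$ and $g$ be as in Algorithm 1.

For (a), the lower bound is Theorem 3. If $\lambda>gS/2$, then $\Lambda=\Omega(1)$ and Theorem 1 gives the upper bound. If $\lambda\le gS/2$, then $\alpha+\rho/g\le1$ and $\log(1+\lambda)=O(\Lambda)$. By (4), Proposition 2 applies and gives the upper bound.

For (b), apply Theorem 1 with $H=\max\{1,Sd\}$. Apply Theorem 3 with $H=d/(2C)\ge1$ and $\lambda=e^d$.

For (c), the upper bound is Theorem 1. Theorem 3 with $\lambda=e^d$ gives the lower bound $\Omega(d)$, and Theorem 4 gives $\Omega(d^{K-1})$ when $K\ge2$. $\square$
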